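# Sharp Burn-in Bounds for Averaged Temporal Difference Learning over All Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many i.i.d. samples averaged TD(0) with linear function approximation needs before its mean-squared error matches its optimal asymptotic variance. For discount factor $\gamma$ and smallest design eigenvalue $\lambda$, the worst-case answer is $N=(1-\gamma)^{-3}\lambda^{-2}$, up to absolute constants. The lower bound holds for all deterministic step sizes and averaging weights. Up to a logarithm, it exceeds the burn-in of variance-reduced TD by the factor $1/((1-\gamma)\lambda)$. With $n\ge N$ samples, the best relative excess error is of order $(N/n)^{1/2}$ for non-increasing step sizes and $(N/n)^{2/3}$ in general. The latter rate is attained by step sizes that rise again towards the end of the run. The proofs use four explicit finite problems and an error bound for linear stochastic approximation with leading constant one.

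## 1 Introduction

This paper asks when the asymptotic variance of temporal difference (TD) learning starts to describe its actual error. TD(0) (Sutton, 1988; Tsitsiklis and Van Roy, 1997) is a linear stochastic approximation (LSA) method for policy evaluation. With suitably decreasing step sizes and iterate averaging (Ruppert, 1988; Polyak and Juditsky, 1992), its mean-squared error (MSE) is asymptotically $\mathcal V/n$, where $\mathcal V$ depends on the instance. When the sampling distribution is among the unknown parameters, $\mathcal V$ is the local asymptotic minimax risk (Li, Lan and Pananjady, 2023, Proposition 1).

For tail averaging with a constant step size $\alpha\le(1-\gamma)/256$, Samsonov, Tiapkin, Naumov and Moulines (2024, Theorem 5) prove that, apart from an exponentially decaying initial error,
$$
\mathrm{MSE}\lesssim\frac{\mathcal V}{n}+\frac{(1+\|\theta_\star\|_\Sigma^2)\,N}{n}\Big(\alpha+\frac1{\alpha n}\Big),\qquad N=\frac1{(1-\gamma)^3\lambda^2}.\tag{1}
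$$
Here $\theta_\star$ is the TD fixed point and $\Sigma$ is the design matrix. They describe a dilemma: a universal step size may inflate the variance, while a small one slows the forgetting of the initial error. Their upper bounds leave open whether the dilemma belongs to the algorithm or to its analysis. Even when $\mathcal V\asymp1+\|\theta_\star\|_\Sigma^2$, the first term of (1) dominates only for $n\gtrsim N^2$.

**Contributions.** We measure the error relative to $\mathcal V/n$, in the worst case over problems with given $\gamma$ and $\lambda$, and obtain matching bounds without logarithmic factors.

- The term $\alpha N$ in (1) can be reduced to $\alpha/((1-\gamma)^2\lambda)$ and no further. At the universal step size $\alpha\asymp1-\gamma$, the variance can be inflated by a factor of order $1/((1-\gamma)\lambda)$, however large $n$ is.
- The burn-in can be reduced from $N^2$ to $N$, without knowledge of $\lambda$. No deterministic choice of step sizes and weights does better, even with negative weights or arbitrarily large steps.
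- We find the optimal error at every sample size for convex averaging with step sizes in $[0,2]$. For $n\ge N$, the best second-order term of the MSE is of order $\mathcal VN^{2/3}n^{-5/3}$. Non-increasing schedules reach only $\mathcal VN^{1/2}n^{-3/2}$.

**Related works.** The closest results are the following.

- Khamaru et al. (2021) show by simulation that averaged tabular TD can miss the instance-dependent $\ell_\infty$ benchmark at moderate sample sizes. Jiang and Pananjady (2026) report similar experiments for averaged SGD. We prove such a failure, in the weighted $\ell_2$ norm with function approximation, and find its exact extent.
- Li, Lan and Pananjady (2023) attain $O(\mathcal V/n)$ by variance reduction, with a burn-in of order $(1-\gamma)^{-2}\lambda^{-1}$ up to logarithms. Our lower bound shows that tuning plain TD(0) cannot reproduce this.
- Kobeissi and Berthier (2026) obtain, for universal step sizes, a variance term of order $d\sigma_0^2/((1-\gamma)^2n)$ and show that it is sharp in those parameters. Here $d$ is the dimension and $\sigma_0^2$ is the largest conditional second moment of the TD error. This term can be far larger than $\mathcal V/n$: in our main example, $\sigma_0^2=1$ and $\mathcal V=1/2$ for all $d$ and $\gamma$.
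- Mou et al. (2020) identify the correction that a constant step size adds to the asymptotic covariance of averaged LSA. For least squares, Jain et al. (2018) use one noisy coordinate and many weak ones to show that the constant step size may have to shrink with the dimension. Our main example adapts their mechanism to discounted problems. The argument covering arbitrary schedules and weights is, to our knowledge, new.

Upper bounds on second-order terms of averaged methods appear in Gadat and Panloup (2023) and Durmus et al. (2022). The lower bounds of Belomestny et al. (2026) and Butyrin et al. (2026) concern Gaussian approximation with polynomial step sizes.

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $x_+=\max(x,0)$.

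## 2 General LSA results with varying step sizes

Consider the iterates and their tail average,
$$
\theta_t=\theta_{t-1}-\alpha_t(A_t\theta_{t-1}-b_t),\qquad \bar\theta_{m,n}=\frac1{n-m}\sum_{t=m}^{n-1}\theta_t,\tag{2}
$$
with deterministic $\theta_0$ and step sizes. We make two assumptions.

**A1.** The pairs $(A_t,b_t)$ are i.i.d. and square integrable, with mean $(\bar A,\bar b)$.

**A2.** There are $\gamma\in(0,1)$, $\lambda\in(0,1]$ and a symmetric matrix $\Sigma\succeq\lambda I$ such that $q(x)=x^\top\bar Ax$ satisfies, for all $x$,
$$
q(x)\ge(1-\gamma)\|x\|_\Sigma^2,\qquad \mathbb E\|A_1x\|^2\le2q(x).
$$

Then $\bar A$ is invertible. Put $\theta_\star=\bar A^{-1}\bar b$ and $\varepsilon_t=A_t\theta_\star-b_t$, and define
$$
\mathcal V=\mathbb E\|\bar A^{-1}\varepsilon_1\|_\Sigma^2,\quad \sigma^2=\mathbb E\|\varepsilon_1\|^2,\quad
\kappa=\frac1{(1-\gamma)\lambda},\quad M=\frac1{(1-\gamma)^2\lambda},\quad N=\kappa M.
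$$
Note that $1\le\kappa\le\sqrt N\le M$.

**Theorem 1.** *Assume A1 and A2. Let $\alpha_t\in(0,1/2]$, put $\tau_t=1/\alpha_t$ and $\Delta_t=\tau_{t+1}-\tau_t$, and suppose that $|\Delta_t|\le1/(4\kappa)$ for $1\le t<n$. Let $1\le m<n$ and $\ell=n-m$. Then*
$$
\mathbb E^{1/2}\|\bar\theta_{m,n}-\theta_\star\|_\Sigma^2\le\Big(\frac{\mathcal V}{\ell}+\frac{\mathsf R}{\ell^2}\Big)^{1/2}+\Big(\frac{\max_{m<t\le n}\tau_t}{(1-\gamma)\ell}\Big)^{1/2}\exp\Big(-\frac1{2\kappa}\sum_{t=1}^m\alpha_t\Big)\|\theta_0-\theta_\star\|,\tag{3}
$$
*where*
$$
\mathsf R=40\,\mathcal V\Big(\kappa\tau_m+\kappa\tau_n+\kappa^2\sum_{t=m}^{n-1}\Delta_t^2\Big)+256\,M\sigma^2\Big(\kappa+\sum_{t=m+1}^n\alpha_t\Big).
$$

*Proof sketch.* As in Polyak and Juditsky (1992), we write the average as a weighted sum of noise terms and compare the matrix weights with the identity. The deviations nearly sum to zero, so the increments $\Delta_t$ enter quadratically. The multiplicative noise is bounded by the same form $q$ that measures the decrease of $\|\theta_t-\theta_\star\|^2$. Summing this decrease, instead of bounding each iterate separately, saves a factor $\kappa$. Appendix A gives the full proof. $\square$

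The remainder $\mathsf R$ penalizes small steps at the ends of the averaging window, large steps inside it, and rapid changes. Its continuous analogue $\int(\kappa^2\dot\tau^2+M/\tau)\,dt$ is the action of radial Kepler motion. This suggests taking $\tau_t$ proportional to $\min(t,n-t)^{2/3}$.

## 3 Upper bounds for TD learning under i.i.d. noise

Fix a Markov decision process with discount factor $\gamma\in(0,1)$ and rewards in $[0,1]$, a policy with invariant state distribution $\mu$, and a finite-dimensional feature map $\varphi$. The assumptions are those of Samsonov et al. (2024).

**TD1.** The triples $(s_t,r_t,s_t')$ are i.i.d. The state $s_t$ has law $\mu$, and the reward $r_t$ and next state $s_t'$ result from one action of the policy.

**TD2.** We have $\sup_s\|\varphi(s)\|\le1$ and $\Sigma=\mathbb E_\mu[\varphi\varphi^\top]\succeq\lambda I$.

TD(0) is the recursion (2) with $A_t=\varphi(s_t)(\varphi(s_t)-\gamma\varphi(s_t'))^\top$ and $b_t=r_t\varphi(s_t)$. Our $\mathcal V$ is the quantity $\operatorname{Tr}(\Sigma_\varepsilon^{(opt)})$ of Samsonov et al. The first claim of the next lemma is standard (Lakshminarayanan and Szepesvári, 2018; Liu and Olshevsky, 2021).

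**Lemma 1.** *Under TD1 and TD2, assumptions A1 and A2 hold. Moreover, $\mathbb E\|A_1x\|^2\le4\|x\|_\Sigma^2$ and $\sigma^2/4\le\mathcal V\le M\sigma^2$.*

Taking constant step sizes in Theorem 1 gives the following bound.

**Corollary 1.** *Assume A1 and A2. For even $n$ and $\alpha_t\equiv\alpha\in(0,1/2]$,*
$$
\mathbb E\|\bar\theta_{n/2,n}-\theta_\star\|_\Sigma^2\lesssim\frac{\mathcal V+\alpha M\sigma^2}{n}\Big(1+\frac\kappa{\alpha n}\Big)+\frac{e^{-\alpha n/(2\kappa)}}{(1-\gamma)\alpha n}\|\theta_0-\theta_\star\|^2.\tag{4}
$$

We now define two schedules, indexed by $\rho\in\{1/2,2/3\}$. Let
$$
\Psi_\rho=\frac Nn+\Big(\frac Nn\Big)^\rho,\qquad k=\Big\lfloor n\min\Big\{\Big(\frac Nn\Big)^\rho,\frac14\Big\}\Big\rfloor .
$$
With $h(x)=\min\{x,N^{1/3}x^{2/3}\}$, set
$$
\frac1{\alpha_t}=2+\frac1{4\kappa}\times\begin{cases}\min\{(t-k)_+,\,k\},&\rho=1/2,\\[2pt] h\big(\min\{(t-k)_+,\,n+k-t\}\big),&\rho=2/3.\end{cases}\tag{5}
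$$
Both schedules begin with $k$ steps of size $1/2$. The first is non-increasing. The second decreases until the middle of the window $[2k,n]$ and then increases.

**Theorem 2.** *Assume TD1 and TD2 with $\lambda\le1/8$, and let $n\ge\sqrt N$. For the schedules (5), any $\theta_0$, and an absolute constant $C$,*
$$
\mathbb E^{1/2}\|\bar\theta_{2k,n}-\theta_\star\|_\Sigma^2\le\Big(\frac{\mathcal V}{n+1}\,(1+C\Psi_\rho)\Big)^{1/2}+3e^{-k/(4\kappa)}\|\theta_0-\theta_\star\|_\Sigma.\tag{6}
$$
*If $\|\theta_0-\theta_\star\|_\Sigma^2\le\mathcal V$, the last term can be dropped after enlarging $C$.*

The proofs are in Appendix B.

**Discussion and comparison.** Since $\sigma^2\lesssim1+\|\theta_\star\|_\Sigma^2$, the bound (4) improves the term $\alpha N$ of (1) by the factor $\kappa$. Since $\mathcal V\le M\sigma^2$, its leading term is $O(M\sigma^2/n)$ for every $\alpha\le1/2$. Thus the dilemma disappears if the target is the worst-case variance $M\sigma^2/n$. The next section shows that it is real if the target is the variance $\mathcal V/n$ of the instance.

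## 4 On optimality of the burn-in for averaged TD(0)

A *scheme* consists of deterministic real numbers $\alpha_1,\dots,\alpha_n$ and $w_0,\dots,w_n$ with $\sum_tw_t=1$. It runs TD(0) and returns $\hat\theta=\sum_tw_t\theta_t$. It may depend on $n$, $\gamma$ and $\lambda$. A scheme is *standard* if all $\alpha_t\in[0,2]$ and all $w_t\ge0$. It is *monotone* if it is standard and its step sizes are non-increasing.

Let $\mathcal P(\gamma,\lambda)$ be the class of problems and initial points, in any dimension, that satisfy TD1, TD2, $\mathcal V>0$ and $\|\theta_0-\theta_\star\|_\Sigma^2\le\mathcal V$. The *relative excess error* of a scheme is
$$
\mathcal E=\sup_{\mathcal P(\gamma,\lambda)}\frac{(n+1)\,\mathbb E\|\hat\theta-\theta_\star\|_\Sigma^2}{\mathcal V}-1.
$$
The initial point counts as one extra observation, which explains the factor $n+1$. Restricting the initial error only strengthens a lower bound.

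**The hard problems.** Let $\lambda\le1/8$ and $d=\lfloor1/(8\lambda)\rfloor$. For each $\Lambda\in\{\lambda,2\lambda\}$ we define two problems.

The *scalar problem* has one state, with feature $\sqrt{(1+\gamma)\Lambda}$. Two equiprobable actions give rewards $0$ and $1$, and $\theta_0=0$.

The *two-speed problem* has states $(\omega,\zeta)\in\{\pm1\}\times\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the standard basis of $\mathbb R^d$. Under $\mu$ the two components are independent. The sign $\omega$ is uniform, $\zeta=0$ has probability $1/2$, and each other value of $\zeta$ has probability $1/(4d)$. A transition always redraws $\omega$. Independently, it keeps $\zeta$ with probability $\gamma$ and otherwise redraws it from its marginal. Finally,
$$
\varphi(\omega,\zeta)=\big(\omega/\sqrt2,\ \sqrt{2d\Lambda}\,\zeta\big),\qquad r=\mathbf 1\{\zeta=0\},\qquad\theta_0=(1,0,\dots,0).
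$$

**Theorem 3.** *Let $\gamma\in(0,1)$, $\lambda\le1/8$ and $n\ge1$. The following bounds hold even if the supremum defining $\mathcal E$ is restricted to the four problems above.*

*(a) Every scheme has $\mathcal E\gtrsim\min\{n,\,M,\,(N/n)^{2/3}\}$.*

*(b) Every standard scheme has $\mathcal E\gtrsim\min\{n,\Psi_{2/3}\}$. This remains true with mini-batches of arbitrary deterministic sizes, where $n$ counts all samples.*

*(c) Every monotone scheme has $\mathcal E\gtrsim\min\{n,\Psi_{1/2}\}$.*

*(d) Every scheme with $\alpha_t\equiv\alpha\in(0,2]$ has $\mathcal E\gtrsim\min\{n,\alpha M\}$.*

*Proof sketch.* In the two-speed problem, the last $d$ coordinates start at their true values and contribute nothing to $\mathcal V$. However, TD(0) evaluates its update at the current iterate, whose first coordinate fluctuates with variance of the order of the step size. This fluctuation enters the other coordinates and is amplified by $M$. An inequality valid for all real step sizes shows that irregular schedules cannot avoid this.

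The scalar problems push in the opposite direction. To be accurate on both, a scheme must weight the samples almost uniformly for two different eigenvalues of order $1/\kappa$. An exact identity between the two sets of weights then forces the step sizes to be large. Appendix C gives the full proof. $\square$

The scheme that returns $\theta_0$ has $\mathcal E\le n$, and $\Psi_\rho\ge n$ when $n\le\sqrt N$. Theorems 2 and 3 therefore give our main result.

**Theorem 4.** *For all $\gamma\in(0,1)$, $\lambda\le1/8$ and $n\ge1$, the infimum of $\mathcal E$ is as follows, up to absolute constants.*

| Schemes | $n\le\sqrt N$ | $\sqrt N\le n\le N$ | $n\ge N$ |
|---|---|---|---|
| monotone | $n$ | $N/n$ | $(N/n)^{1/2}$ |
| standard | $n$ | $N/n$ | $(N/n)^{2/3}$ |

*For $n\ge N$, the infimum over all schemes is also of order $(N/n)^{2/3}$.*

We restate this as a sample complexity bound.

**Corollary 2.** *Let $\eta\in(0,1]$ and $\lambda\le1/8$. If $n\ge\sqrt N$ and some scheme has $\mathcal E\le\eta$, then*
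$$
n\gtrsim\frac1{(1-\gamma)^3\lambda^2\,\eta^{3/2}}.
$$
*Conversely, there is a standard scheme depending only on $(n,\gamma,\eta)$ that has $\mathcal E\le\eta$ whenever $n\ge C'N\eta^{-3/2}$, where $C'$ is absolute. For monotone schemes, both statements hold with $\eta^2$ in place of $\eta^{3/2}$.*

*Proof.* If $n\ge\sqrt N$, then $(N/n)^{2/3}\le N^{1/3}\le\min\{n,M\}$, so Theorem 3(a) gives the first claim. For the converse, define $\lambda'$ by $(1-\gamma)^{-3}(\lambda')^{-2}=n\eta^{3/2}/C'$. The condition on $n$ gives $\lambda'\le\lambda$, so $\mathcal P(\gamma,\lambda)\subset\mathcal P(\gamma,\lambda')$. Apply Theorem 2 with $\lambda'$ and take $C'$ large. The monotone case follows in the same way from Theorem 3(c) and $\rho=1/2$. $\square$

**Discussion and comparison.** By Corollary 1 and Theorem 3(d), tail averaging with a constant step size $\alpha\le1/2$ has $1+\mathcal E\asymp1+\alpha M$ for all large even $n$. At $\alpha=(1-\gamma)/256$ this is of order $\kappa$. This confirms the loss suspected by Samsonov et al. (2024) and determines its size. The lower bounds also apply to the $L^p$ error for every $p\ge2$.

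Variance-reduced TD has $\mathcal E=O(1)$ once $n\gtrsim M\log M$; Appendix B.3 recovers this known fact in our normalization. At that sample size, every standard scheme has $\mathcal E\gtrsim\kappa/\log M$.

The two-speed problem has dimension of order $1/\lambda$, the largest that TD2 allows. For any $1\le d\le1/(8\lambda)$, the proof of Theorem 3(b) applies unchanged with $M$ replaced by $d/(1-\gamma)^2$ and $N$ by $d/((1-\gamma)^3\lambda)$. The cubic dependence on the horizon therefore appears already in dimension two.

## 5 Conclusion

In the worst case, averaged TD(0) reaches its optimal variance after order $(1-\gamma)^{-3}\lambda^{-2}$ samples. Deterministic tuning cannot shorten this burn-in, but a non-monotone schedule speeds up the convergence that follows it. Our lower bounds concern moments under i.i.d. sampling, and do not cover data-dependent or matrix-valued step sizes. We also leave open the sharp burn-in in fixed dimension, and whether signed weights can improve on $N/n$ when $n\ll N$.

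## Appendix A. Proofs of Section 2

### A.1 Preliminary bounds

Assumption A2 implies
$$
q(x)\ge\|x\|^2/\kappa,\qquad\|\bar A^{-1}y\|_\Sigma^2\le M\|y\|^2,\qquad \frac{\|y\|^2}{1-\gamma}\le\kappa\|y\|_\Sigma^2.\tag{7}
$$
For the middle bound, put $x=\bar A^{-1}y$ and use $(1-\gamma)\|x\|_\Sigma^2\le x^\top y\le\lambda^{-1/2}\|x\|_\Sigma\|y\|$. For $0\le\alpha\le1/2$, Jensen's inequality and A2 give
$$
\|(I-\alpha\bar A)x\|^2\le\mathbb E\|(I-\alpha A_1)x\|^2\le\|x\|^2-\alpha q(x).\tag{8}
$$

Set $\alpha_0=\alpha_1$ and $\delta_t=\alpha_t/(4\kappa)$. The condition on $\Delta_t$ gives
$$
\tau_t(1-\delta_t)\le\tau_{t-1},\qquad1\le t\le n.\tag{9}
$$
For $0\le j\le t\le n$ define
$$
\Phi_{j,t}=\prod_{i=j+1}^t(I-\alpha_i\bar A),\qquad U_{j,t}=\alpha_j\tau_t\Phi_{j,t},\qquad p_{j,t}=\prod_{i=j+1}^t(1-\delta_i).
$$
These matrices commute with each other and with $\bar A$. Telescoping the identities $\delta_tp_{j,t-1}=p_{j,t-1}-p_{j,t}$ and $\delta_jp_{j,t}=p_{j,t}-p_{j-1,t}$ yields
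$$
\sum_{t=j}^n\alpha_tp_{j,t}\le5\kappa,\qquad\sum_{j=1}^t\alpha_jp_{j,t}\le4\kappa.\tag{10}
$$

**Lemma 2.** *We have $\|U_{j,t}\|\le p_{j,t}$ and, for every $y$,*
$$
\sum_{j=1}^tp_{j,t}^{-1}\|U_{j,t}y\|_\Sigma^2\le\frac{2\tau_t}{1-\gamma}\|y\|^2.
$$

*Proof.* By (7) and (8), $\|I-\alpha_i\bar A\|^2\le1-4\delta_i\le(1-\delta_i)^4$. By (9), $\alpha_j\tau_t\le p_{j,t}^{-1}$. Together these give the first claim.

Put $y_j=\Phi_{j,t}y$ and $g_j=\alpha_j/p_{j,t}$. Then (7), (8) and (9) give
$$
\|y_{j-1}\|^2\le(1-2\delta_j)\|y_j\|^2-\tfrac12\alpha_jq(y_j),\qquad g_{j-1}\le g_j(1-\delta_j)^{-2}.
$$
Multiplying the two inequalities, we obtain
$$
g_{j-1}\|y_{j-1}\|^2\le g_j\|y_j\|^2-\tfrac12g_j\alpha_jq(y_j).
$$
Hence $\sum_{j=1}^tg_j\alpha_jq(y_j)\le2\alpha_t\|y\|^2$. Multiply by $\tau_t^2/(1-\gamma)$ and use A2. $\square$

### A.2 The weights of the average

For $1\le j\le n$ define
$$
G_j=\alpha_j\bar A\sum_{t=\max(j,m)}^{n-1}\Phi_{j,t}.
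$$
Let $c_j=p_{j,m}$ for $0\le j\le m$, and $c_j=1$ for $j>m$.

**Lemma 3.** *We have $\|G_j\|\le4c_j$ and, for every $y$,*
$$
\sum_{j=1}^n\|G_jy\|_\Sigma^2\le\Big(\ell+40\kappa\tau_m+4\kappa\tau_n+20\kappa^2\sum_{t=m}^{n-1}\Delta_t^2\Big)\|y\|_\Sigma^2.
$$

*Proof.* Since $\bar A\Phi_{j,t}=\tau_{t+1}(\Phi_{j,t}-\Phi_{j,t+1})$, summation by parts gives, for $j\ge m$,
$$
G_j=I-U_{j,n}+F_j,\qquad F_j=\sum_{t=j}^{n-1}\Delta_t\alpha_tU_{j,t}.
$$
By Lemma 2 and (10), $\|G_j\|\le2+5/4\le4$. For $j\le m$ we have $G_j=U_{j,m}G_m$, which completes the first claim. Lemma 2 and (7) also give
$$
\sum_{j\le m}\|G_jy\|_\Sigma^2\le32\kappa\tau_m\|y\|_\Sigma^2,\qquad\sum_{j>m}\|U_{j,n}y\|_\Sigma^2\le2\kappa\tau_n\|y\|_\Sigma^2.
$$
By the Cauchy–Schwarz inequality and (10),
$$
\|F_jy\|_\Sigma^2\le5\kappa\sum_{t=j}^{n-1}\Delta_t^2\alpha_tp_{j,t}^{-1}\|U_{j,t}y\|_\Sigma^2.
$$
Summing over $j>m$ and applying Lemma 2 for each $t$, we get
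$$
\sum_{j>m}\|F_jy\|_\Sigma^2\le10\kappa^2\sum_{t=m}^{n-1}\Delta_t^2\,\|y\|_\Sigma^2.
$$
Next, $\alpha_j\bar A\Phi_{j,t}=\Phi_{j,t}-\Phi_{j-1,t}$. Summing first over $j$ gives the cancellation
$$
\sum_{j>m}(G_j-I)=-\sum_{t=m}^{n-1}\Phi_{m,t}=-\tau_m\bar A^{-1}G_m.
$$
By (7), $\|\bar A^{-1}G_my\|_\Sigma\le4\sqrt M\|y\|\le4\kappa\|y\|_\Sigma$. Expanding the squares,
$$
\sum_{j>m}\|G_jy\|_\Sigma^2\le(\ell+8\kappa\tau_m)\|y\|_\Sigma^2+2\sum_{j>m}\big(\|U_{j,n}y\|_\Sigma^2+\|F_jy\|_\Sigma^2\big).
$$
Adding these bounds proves the lemma. $\square$

### A.3 Proof of Theorem 1

Write $\theta_t-\theta_\star=x_t+f_t$, where the transient and fluctuation parts are
$$
x_t=(I-\alpha_tA_t)x_{t-1},\quad x_0=\theta_0-\theta_\star,\qquad f_t=(I-\alpha_tA_t)f_{t-1}-\alpha_t\varepsilon_t,\quad f_0=0.
$$

*Transient part.* By (7) and (8), $\mathbb E\|x_m\|^2\le\exp(-\kappa^{-1}\sum_{t\le m}\alpha_t)\|x_0\|^2$. Summing (8) over $t>m$ gives
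$$
(1-\gamma)\sum_{t=m+1}^n\alpha_t\,\mathbb E\|x_{t-1}\|_\Sigma^2\le\mathbb E\|x_m\|^2.
$$
By Jensen's inequality, the $L^2$ norm of $\|\ell^{-1}\sum_{t=m}^{n-1}x_t\|_\Sigma$ is at most the last term of (3).

*Fluctuation part.* The vectors $\xi_t=\varepsilon_t+(A_t-\bar A)f_{t-1}$ are martingale differences, and $f_t=(I-\alpha_t\bar A)f_{t-1}-\alpha_t\xi_t$. Therefore
$$
\sum_{t=m}^{n-1}f_t=-\sum_{t=1}^nG_t\bar A^{-1}\xi_t.
$$
The vector $f_{t-1}$ is centered and independent of $(A_t,b_t)$, so cross terms between the two parts of $\xi_t$ have zero mean. Put $Q_t=\mathbb Eq(f_t)$. We use (7), the bound $\|G_t\|^2\le16c_t$, and $\mathbb E\|(A_t-\bar A)f_{t-1}\|^2\le2Q_{t-1}$ to obtain
$$
\mathbb E\Big\|\sum_{t=m}^{n-1}f_t\Big\|_\Sigma^2\le\sum_{t=1}^n\mathbb E\|G_t\bar A^{-1}\varepsilon_1\|_\Sigma^2+32M\sum_{t=1}^nc_tQ_{t-1}.\tag{11}
$$
Lemma 3 with $y=\bar A^{-1}\varepsilon_1$ bounds the first sum.

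For the second sum, put $E_t=\mathbb E\|f_t\|^2$. The cross term again vanishes, so (7) and (8) give
$$
E_t\le(1-2\delta_t)E_{t-1}-\tfrac12\alpha_tQ_{t-1}+\alpha_t^2\sigma^2.
$$
By (9) and $c_t(1-\delta_t)\le c_{t-1}$, we have $c_t\tau_t(1-2\delta_t)\le c_{t-1}\tau_{t-1}$. Multiply the recursion by $c_t\tau_t$, sum over $t$, and use (10):
$$
\sum_{t=1}^nc_tQ_{t-1}\le2\sigma^2\sum_{t=1}^nc_t\alpha_t\le2\sigma^2\Big(4\kappa+\sum_{t>m}\alpha_t\Big).
$$
Thus (11) is at most $\ell\mathcal V+\mathsf R$. Minkowski's inequality gives (3). $\square$

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Assumption A1 is immediate. Let $X=\varphi(s_1)^\top x$ and $X'=\varphi(s_1')^\top x$. By invariance of $\mu$, both have second moment $\|x\|_\Sigma^2$. Hence $q(x)=\mathbb E[X(X-\gamma X')]\ge(1-\gamma)\|x\|_\Sigma^2$, and
$$
\mathbb E\|A_1x\|^2\le\mathbb E(X-\gamma X')^2=2q(x)-(1-\gamma^2)\|x\|_\Sigma^2.
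$$
This proves A2. The middle expression is also at most $4\|x\|_\Sigma^2$, so $\|\bar Ax\|^2\le4\|x\|_\Sigma^2$ for all $x$. Taking $x=\bar A^{-1}\varepsilon_1$ gives $\sigma^2\le4\mathcal V$. Finally, $\mathcal V\le M\sigma^2$ by (7). $\square$

### B.2 Proof of Theorem 2

We have $n\ge\sqrt N\ge\kappa\ge8$ and $k\ge2$. Consequently,
$$
k\le n\Psi_\rho,\qquad n/k\le8+2(n/N)^\rho.\tag{12}
$$
The function $h$ is concave and 1-Lipschitz, with $h(0)=0$. So both schedules satisfy the hypotheses of Theorem 1. Take $m=2k$, so that $\ell\ge n/2$. In both cases $\kappa\tau_m=\kappa\tau_n\le2\kappa+k/4\lesssim n\Psi_\rho$.

For $\rho=1/2$, we have $\Delta_t=0$ for $t\ge m$, and $M\sum_{t>m}\alpha_t\le4Nn/k\lesssim n\Psi_{1/2}$.

For $\rho=2/3$, the argument of $h$ in (5) rises from $k$ and returns to $k$ as $t$ runs over $[m,n]$. It takes each integer value at most twice. By concavity, $0\le h(x+1)-h(x)\le h(x)/x\le(N/x)^{1/3}$. Therefore
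$$
\kappa^2\sum_{t=m}^{n-1}\Delta_t^2\le\frac18\sum_{x=1}^n(N/x)^{2/3}\le N^{2/3}n^{1/3}.
$$
Also, by (12) and $\log y\le2\sqrt y$,
$$
M\sum_{t>m}\alpha_t\le8N\sum_{x=k}^n\frac1{h(x)}\le8N\Big(1+\log\frac nk+3\Big(\frac nN\Big)^{1/3}\Big)\lesssim n\Psi_{2/3}.
$$

Since $\sigma^2\le4\mathcal V$, in both cases $\mathsf R\lesssim\mathcal Vn\Psi_\rho$. Moreover $(n+1)/\ell\le1+6k/n\le1+6\Psi_\rho$. This gives the first term of (6). The second follows from (7), $\sum_{t\le m}\alpha_t\ge k/2$, and
$$
\kappa\max_t\tau_t/\ell\le(2\kappa+n/4)/(n/2)\le9/2.
$$

Finally, suppose that $\|\theta_0-\theta_\star\|_\Sigma^2\le\mathcal V$, and put $b=3\sqrt{n+1}\,e^{-k/(4\kappa)}$. By (6), the MSE is at most $\frac{\mathcal V}{n+1}(\sqrt{1+C\Psi_\rho}+b)^2$.

- If $n\le N$, then $k\ge n/8$ and $\Psi_\rho\ge1$. Hence $b^2\lesssim n(\kappa/n)^2\le N/n\le\Psi_\rho$.
- If $n\ge N$, then $\kappa\le N^{2/3}$ and $\kappa\le\sqrt n$ give $k/\kappa\ge n^{1/3}/8$. Hence $b\lesssim1/n\le\Psi_\rho\le2$.

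In both cases the square is $1+O(\Psi_\rho)$. $\square$

### B.3 The variance-reduced benchmark

This subsection is used only for comparison. The recentering method and the order of its burn-in are those of Li, Lan and Pananjady (2023).

An epoch starts from a point $\vartheta$ and has an even parameter $L\ge M$. It averages $A_i\vartheta-b_i$ over $L$ samples to obtain $\hat g$. It then runs (2) from $\vartheta$ on $L$ fresh samples, with $\alpha=1/2$ and $b_t$ replaced by $A_t\vartheta-\hat g$, and returns the tail average $\vartheta'$.

The inner system has solution $\vartheta^+=\vartheta-\bar A^{-1}\hat g$ and noise $(A_t-\bar A)(\vartheta^+-\vartheta)$. Let $E=\mathbb E\|\vartheta-\theta_\star\|_\Sigma^2$. Lemma 1, (7) and Corollary 1, applied conditionally, give
$$
\mathbb E\|\vartheta^+-\theta_\star\|_\Sigma^2\le\frac{2\mathcal V+8ME}{L},\qquad\mathbb E\|\vartheta'-\vartheta^+\|_\Sigma^2\lesssim\frac ML\,\mathbb E\|\vartheta^+-\vartheta\|_\Sigma^2.
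$$
So the new error is at most $C_0(\mathcal V+ME)/L$ for an absolute $C_0\ge1$.

Let $L_0$ be the least even integer above $4C_0M$. Starting from $E\le\mathcal V$, running $\lceil\log_4L_0\rceil$ epochs with $L=L_0$ gives $E\le3C_0\mathcal V/L_0$. Doubling $L$ in each later epoch preserves $E\le3C_0\mathcal V/L$. The error is therefore $O(\mathcal V/n)$ once $n\gtrsim M\log M$.

## Appendix C. Proofs of Section 4

Throughout this appendix, $\nu=n+1$.

### C.1 The weight of each sample

For $a>0$ define
$$
W_t(a)=\sum_{j=t}^nw_j\prod_{i=t+1}^j(1-a\alpha_i),\qquad K_0(a)=W_0(a),\qquad K_t(a)=a\alpha_tW_t(a)\quad(t\ge1).
$$
If $z_t=(1-a\alpha_t)z_{t-1}-\alpha_t\xi_t$, then
$$
\sum_{t=0}^nw_tz_t=K_0(a)z_0-\frac1a\sum_{t=1}^nK_t(a)\xi_t.\tag{13}
$$
From $W_{t-1}=w_{t-1}+W_t-K_t$ and $W_n=w_n$ we obtain
$$
W_t(a)=\sum_{j\ge t}w_j-\sum_{j>t}K_j(a),\qquad\sum_{t=0}^nK_t(a)=1.\tag{14}
$$
Define also
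$$
v_0=1,\qquad v_t=(1-\alpha_t/2)^2v_{t-1}+\alpha_t^2/4,\qquad\beta_t=\frac{|\alpha_t|}{2+|\alpha_t|}.
$$

**Lemma 4.** *The four problems belong to $\mathcal P(\gamma,\lambda)$. Let $a_\Lambda=(1-\gamma^2)\Lambda$. Every scheme satisfies, on the scalar and two-speed problems respectively,*
$$
\frac{\mathrm{MSE}}{\mathcal V}=\frac1\nu+\sum_{t=0}^n\Big(K_t(a_\Lambda)-\frac1\nu\Big)^2,\qquad
\frac{\mathrm{MSE}}{\mathcal V}\ge\frac1\nu+\frac d{(1-\gamma^2)^2}\sum_{t=1}^nK_t(a_\Lambda)^2v_{t-1}.
$$

*Proof.* In the scalar problem, $\Sigma=\varphi^2\in[\lambda,1/2]$ and $A_t=a_\Lambda$ is deterministic. Both $\theta_0-\theta_\star$ and $\varepsilon_t/a_\Lambda$ have absolute value $\varphi/(2a_\Lambda)$. Hence $\|\theta_0-\theta_\star\|_\Sigma^2=\mathcal V$, and (13) gives $\mathrm{MSE}=\mathcal V\sum_{t\ge0}K_t(a_\Lambda)^2$. The first formula follows from (14).

In the two-speed problem, $\mu$ is invariant and $\|\varphi\|^2\le1/2+4d\lambda\le1$. Let $(\omega',\zeta')$ be the next state. Using $\mathbb E\zeta\zeta^\top=I/(2d)$, $\mathbb E[\zeta'\mid\zeta]=\gamma\zeta$ and $r\zeta=0$, we find
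$$
\Sigma=\operatorname{diag}(\tfrac12,\Lambda I_d),\qquad\bar A=\operatorname{diag}(\tfrac12,a_\Lambda I_d),\qquad\theta_\star=0,\qquad\varepsilon=-(r\omega/\sqrt2,\,0).
$$
Thus $\mathcal V=1/2=\|\theta_0-\theta_\star\|_\Sigma^2$.

Write $\theta=(y,z)\in\mathbb R\times\mathbb R^d$, and put $c=\sqrt{2d\Lambda}$ and $\chi=c(\zeta-\gamma\zeta')^\top z$. The two blocks of the centered noise $(A_t-\bar A)\theta-b_t$ are
$$
\xi^y=-\frac\gamma2\,\omega\omega'y+\frac{\omega(\chi-r)}{\sqrt2},\qquad
\xi^z=\frac{c(\omega-\gamma\omega')y}{\sqrt2}\,\zeta+(c\chi\zeta-a_\Lambda z).
$$
In each block the two terms are orthogonal in $L^2$, because $\omega,\omega'$ are independent uniform signs, independent of $(\zeta,\zeta')$. Also $\mathbb E[r\chi]=c(1-\gamma^2)\mathbb E[r\zeta]^\top z=0$. So for every fixed $\theta$,
$$
\mathbb E(\xi^y)^2\ge\tfrac14,\qquad\mathbb E\|\xi^z\|^2\ge\tfrac12d\Lambda y^2.
$$
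The first bound and induction give $\mathbb Ey_t^2\ge v_t$. Now apply (13) to each block, using $y_0=1$, $z_0=0$ and orthogonality of martingale differences:
$$
\mathbb E\hat y^2\ge\sum_{t=0}^nK_t(\tfrac12)^2\ge\frac1\nu,\qquad
\mathbb E\|\hat z\|^2\ge\frac{d\Lambda}{2a_\Lambda^2}\sum_{t=1}^nK_t(a_\Lambda)^2v_{t-1}.
$$
Since $\mathrm{MSE}/\mathcal V=\mathbb E\hat y^2+2\Lambda\,\mathbb E\|\hat z\|^2$, the claim follows. $\square$

### C.2 An inequality for arbitrary step sizes

**Lemma 5.** *For all real $\alpha_1,\dots,\alpha_n$, we have $\sum_{t=1}^n\beta_t/v_{t-1}\le4\nu$.*

*Proof.* All $v_t$ are positive. Put $P_t=1/v_t$, fix $t$, and let $x=\alpha_t/2$. The Cauchy–Schwarz inequality gives $1=((1-x)+x)^2\le v_t(P_{t-1}+1)$. Hence $P_t\le P_{t-1}+1$, the familiar precision bound of scalar Kalman filtering.

If $|x|P_{t-1}\ge3$, then
$$
v_t/v_{t-1}=(1-x)^2+x^2P_{t-1}\ge1+|x|,
$$
so $P_t\le(1-\beta_t)P_{t-1}$. Otherwise $\beta_tP_{t-1}<3$. In either case $\beta_tP_{t-1}\le P_{t-1}-P_t+4$. Summing gives the bound $1+4n\le4\nu$. $\square$

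### C.3 Proof of Theorem 3

Let $\eta$ be the largest of the four relative excess errors, so that $0\le\eta\le\mathcal E$. If $\eta>\nu/144$, all the claims hold. We therefore assume $\eta\le\nu/144$.

Put $a=(1-\gamma^2)\lambda$, so that $a\le2/\kappa$ and $2a\le1/4$. Define
$$
u_t=2K_t(a)-K_t(2a),\qquad D_t=W_t(a)-W_t(2a).
$$

*Consequences of the scalar problems.* Lemma 4 and the triangle inequality give
$$
\sum_{t=0}^n(u_t-1/\nu)^2\le9\eta/\nu,\qquad\sum_{t=0}^n\big(K_t(2a)-K_t(a)\big)^2\le4\eta/\nu.\tag{15}
$$
In particular $u_0\le1/\nu+3\sqrt{\eta/\nu}\le3/4$. Since $\sum_{t\ge0}u_t=1$,
$$
\sum_{t=1}^n|u_t|\ge\tfrac14.\tag{16}
$$
For $t\ge1$, the definitions and (14) give the identities
$$
u_t=2a\alpha_tD_t,\qquad D_t=\sum_{j>t}\big(K_j(2a)-K_j(a)\big).
$$
By (15) and the Cauchy–Schwarz inequality, these imply
$$
|\alpha_t||D_t|\ge\kappa|u_t|/4,\qquad|D_t|\le2\sqrt{\eta(n-t)/\nu}.\tag{17}
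$$

*Consequence of the two-speed problems.* Since $d\ge1/(16\lambda)$, we have $d/(1-\gamma^2)^2\ge M/64$. Lemma 4 and the triangle inequality give $\sum_{t\ge1}u_t^2v_{t-1}\le576\,\eta/(M\nu)$. Combining this with Lemma 5 by Cauchy–Schwarz,
$$
\sum_{t=1}^n|u_t|\sqrt{\beta_t}\le48\sqrt{\eta/M}.\tag{18}
$$

*Part (a).* Let $J=\{t\ge1:|\alpha_t|\le2\}$. By (16), either $J$ or its complement in $\{1,\dots,n\}$ contributes at least $1/8$ to $\sum_t|u_t|$. On the complement $\beta_t\ge1/2$, so in the second case (18) gives $\eta\gtrsim M$.

In the first case, let $D=\max_{t\ge1}|D_t|$, which is positive by (16) and (17). For $t\in J$ we have $\beta_t\ge|\alpha_t|/4\ge\kappa|u_t|/(16D)$. Hölder's inequality gives $\sum_J|u_t|^{3/2}\ge8^{-3/2}n^{-1/2}$. Substituting into (18),
$$
\eta D\gtrsim\kappa M/n=N/n.\tag{19}
$$
By (17), $D\le2\sqrt\eta$. Hence $\eta\gtrsim(N/n)^{2/3}$.

*Part (b).* For a standard scheme, $J=\{1,\dots,n\}$, so (19) and $\eta\gtrsim(N/n)^{2/3}$ both hold. The factors $1-a\alpha_i$ and $1-2a\alpha_i$ lie in $[0,1]$, and the weights are nonnegative. Therefore $W_t(a),W_t(2a)\in[0,1]$ and $D\le1$. Now (19) also gives $\eta\gtrsim N/n$. Mini-batches are treated in C.4.

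*Part (c).* By part (b), it suffices to show $\eta\gtrsim(N/n)^{1/2}$ for $n\ge N$. We may assume $\eta\le1/144$.

Call $t\ge1$ *good* if $u_t\ge1/(2\nu)$. By (15), at most $36\eta\nu\le\nu/4$ indices are not good, so at least $\nu/4$ are good. The last good index $t_*$ satisfies $n-t_*\le36\eta\nu$. By (17), $|D_{t_*}|\le12\eta$, and so $\alpha_{t_*}\ge\kappa/(96\eta\nu)$.

By monotonicity, every good index has $\beta_t\ge\alpha_{t_*}/4$. Then (18) gives $\eta\gtrsim M\alpha_{t_*}\gtrsim N/(\eta n)$, as required.

*Part (d).* Here $\beta_t\ge\alpha/4$ for all $t$. Inequalities (16) and (18) give $\eta\gtrsim\alpha M$. $\square$

### C.4 Mini-batches

Suppose that iteration $t\in\{1,\dots,T\}$ averages the update over $B_t$ fresh samples, with $\sum_{t\ge1}B_t=n$. Put $B_0=1$, and let all sums run up to $T$.

Each conditional noise variance is divided by $B_t$. The proof of Lemma 4 therefore applies with
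$$
v_t=(1-\alpha_t/2)^2v_{t-1}+\alpha_t^2/(4B_t),
$$
and its two sums become
$$
\sum_{t\ge0}\frac{(K_t-B_t/\nu)^2}{B_t}\qquad\text{and}\qquad\sum_{t\ge1}\frac{K_t^2v_{t-1}}{B_t}.
$$
The first sum still gives $|u_0-1/\nu|\le3\sqrt{\eta/\nu}$, and hence (16). By Cauchy–Schwarz it also gives $D\le2\sqrt\eta$. The bound $D\le1$ and the first inequality of (17) are unchanged.

In Lemma 5 we now have $P_t\le P_{t-1}+B_t$. Splitting at $|x|P_{t-1}=3B_t$ gives $\beta_tP_{t-1}\le P_{t-1}-P_t+4B_t$, so the conclusion is the same. Thus (18) holds with $\beta_t/B_t$ in place of $\beta_t$. Finally, Hölder's inequality gives
$$
\sum_{t\ge1}|u_t|^{3/2}B_t^{-1/2}\ge\Big(\sum_{t\ge1}|u_t|\Big)^{3/2}n^{-1/2}.
$$
This yields (19), and part (b) follows as before. $\square$
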